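# Between Black-Box and White-Box Auditing: The Asymptotic Privacy Loss of a Random Canary in $b$ Bits of DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

White-box audits of DP-SGD see every noisy gradient, while black-box audits see a single model. We study how the privacy loss grows between these two extremes. A trainer runs $T$ steps in dimension $d$, with any loss and optimizer, and publishes an arbitrary $b$-bit summary designed without knowledge of a uniformly random canary gradient. We let $d,T\to\infty$ with fixed noise scale $\sigma$ and with a Poisson sampling rate $q$ satisfying $q\sqrt T\to\nu$. For $b=o(dT)$ we prove that the largest possible privacy profile converges to that of $\mu$-Gaussian DP, where
$$
\mu^2=\nu^2\sum_{i\ge1}\big(1-4^{-\kappa_i}\big)\frac{\sigma^{-2i}}{i!},\qquad \kappa_i=\lim\frac{i!\,b}{d^i}.
$$
Thus the terms of the composition bound $\nu^2(e^{1/\sigma^2}-1)$ appear one at a time, and the $i$th term costs order $d^i$ bits. When $T=o(d)$ we also find the limit for $b$ of order $dT$ or larger, which settles every release size in that case. Finally, we prove a non-asymptotic upper bound for random records whose gradients depend on the model. It is informative when the gradients of independent records are nearly orthogonal. These results concern typical canaries and records, and are not worst-case DP guarantees.

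## 1 Introduction

The differential privacy (DP) guarantees of DP-SGD (Abadi et al., 2016) come from composition, which charges for the publication of every noisy gradient. For $T$ steps with noise scale $\sigma$ and sampling rate $q\approx\nu/\sqrt T$, they approach $\mu_\infty$-Gaussian DP (Bu et al., 2020; Dong et al., 2022), where
$$
\mu_\infty^2=\nu^2\big(e^{1/\sigma^2}-1\big).\tag{1.1}
$$

We start from the scenario of Koskela and Mohammadi (2024), in which a data owner audits a training server by estimating the distributions of canary scores. Their work uses random canary gradients at two levels of access. With every update available, their histogram method empirically recovers the composition bound. With a single Gaussian sum available, they show that inner products with the output recover the privacy profile of that sum.

A server may also publish something in between, such as a quantized model, a set of checkpoints, or a log kept for auditors. If the data owner keeps the canary secret, none of these can be tailored to it. We therefore ask: how much of the privacy loss can $b$ published bits contain? The answer limits every attack on the release. It also says how large a log must be before the composition bound can be observed in it.

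Earlier work has concentrated on the two extremes. White-box audits can be nearly tight (Nasr et al., 2023). For the last iterate, amplification by iteration improves on composition under convexity and smoothness (Feldman et al., 2018; Altschuler and Talwar, 2022). Without such assumptions, a loss built around a known canary can store its whole privacy loss in the final model (Annamalai, 2024; Steinke et al., 2025), and crafted canaries give tight audits in some regimes (Cebere et al., 2025).

On ordinary training problems, Steinke et al. (2025) find that last-iterate audits stay below the value computed for linear losses, which they propose as a heuristic. Andrew et al. (2024) introduced one-shot estimation with random canaries and asked when their cosine attack is optimal. Agrawal et al. (2026) sharpen one-run audits using a Gaussian model of the scores. To our knowledge, no earlier result determines the privacy profile as a function of the amount published.

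Section 2 gives the background, and Section 3 explains the obstacles. Section 4 contains the main theorem, which we illustrate in Section 5 and compare with related work in Section 6. Section 7 treats model-dependent gradients. The proofs are in the appendices.

Our contributions are the following. The first three hold for uniformly random canaries as $d,T\to\infty$, with $\sigma$ fixed and $q\sqrt T\to\nu$.

- We determine the largest limiting privacy profile of a release with $b=o(dT)$ bits. It is Gaussian, and its parameter climbs a staircase whose plateaus are the Taylor partial sums of (1.1). We also find the exact shape of each transition.
- For $T=o(d)$ we determine the limit for every $b$. It is constant on the whole range $d\ll b\ll dT$, and it reaches (1.1) only when $b/(dT)\to\infty$.
- We construct asymptotically optimal releases. For $b=o(dT)$, the most revealing release is a compressed density estimate of the noisy gradients.
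- For a random record with arbitrary model-dependent gradients, we bound the profile by any chosen plateau plus an additive error. The error is controlled by $q$, $b$ and moments of the inner products between per-record gradients.

## 2 Background

### 2.1 Privacy Profiles

For $\alpha>0$ and $L=dP/dQ$, the hockey-stick divergence is
$$
H_\alpha(P\|Q)=\sup_E\,[P(E)-\alpha Q(E)]=1-\mathbb E_Q\min\{L,\alpha\}.
$$
We call $\varepsilon\mapsto H_{e^\varepsilon}(P\|Q)$, $\varepsilon\in\mathbb R$, the privacy profile of the pair. It also determines the profile of the reversed pair, since $H_\alpha(Q\|P)=1-\alpha+\alpha H_{1/\alpha}(P\|Q)$. The profile of $\mu$-Gaussian DP is
$$
\delta_\mu(\varepsilon)=H_{e^\varepsilon}\big(\mathcal N(\mu,1)\,\|\,\mathcal N(0,1)\big).
$$

### 2.2 The Transcript of DP-SGD

Fix a dataset $D$, a loss and an optimizer, and use Poisson sampling with clipping norm 1. We compare training on $D$ with training on $D$ plus a canary, whose gradient is a unit vector $x\in\mathbb R^d$.

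We put the initialization and the batch memberships of the records of $D$ into a public seed. Revealing these can only increase the privacy loss. Subtract the contribution of $D$ from the $t$th noisy gradient sum, and divide by $\sigma$. This gives the *transcript* $Y=(Y_1,\dots,Y_T)$, with laws
$$
Q:\ Y_t=Z_t,\qquad\qquad P_x:\ Y_t=Z_t+B_t\,x/\sigma ,
$$
where $Z_t\sim\mathcal N(0,I_d)$ and $B_t\sim\mathrm{Bernoulli}(q)$ are independent. The seed and the transcript determine the entire run.

Except in Section 7, limits are taken along a sequence with
$$
d\to\infty,\qquad T\to\infty,\qquad q\sqrt T\to\nu\in(0,\infty),\qquad \sigma\text{ fixed}.\tag{2.1}
$$
We write $X\le c+o_P(1)$ when $(X-c)_+\to0$ in probability. Unless stated otherwise, $Y$ has law $Q$.

### 2.3 Hermite Expansion of the Privacy Loss

Put
$$
a=\sigma^{-2},\qquad c_i=\nu\sqrt{a^i/i!},\qquad \mu_j^2=\sum_{i=1}^jc_i^2 .
$$
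Let $h_i$ be the orthonormal Hermite polynomials. Symmetric tensors of order $i$ over $\mathbb R^d$ form a Euclidean space of dimension $N_i=\binom{d+i-1}{i}\sim d^i/i!$. Define the tensor $\mathbf h_i(y)$ in this space by
$$
\langle \mathbf h_i(y),x^{\otimes i}\rangle=h_i(\langle x,y\rangle)\quad\text{for all unit vectors }x.
$$
In the standard orthonormal basis, its coordinates are the products $\prod_k h_{i_k}(y_k)$ with $\sum_k i_k=i$. Set
$$
S_i=\frac1{\sqrt T}\sum_{t=1}^T\mathbf h_i(Y_t),\qquad \xi_i(x)=\langle S_i,x^{\otimes i}\rangle .
$$
For $i\ge1$ the vectors $S_i$ are centered, mutually uncorrelated and have identity covariance.

The likelihood ratio is $L_x=\prod_t(1+u_t)$, where
$$
u_t=q\big(e^{\langle x,Y_t\rangle/\sigma-a/2}-1\big)=q\sum_{i\ge1}\sqrt{a^i/i!}\;h_i(\langle x,Y_t\rangle).
$$
We have $\max_t|u_t|\to0$ and $\sum_tu_t^2\to\mu_\infty^2$ in probability. Expanding the logarithm, and using independence for the second moment, gives
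$$
\log L_x=\sum_{i\ge1}c_i\,\xi_i(x)-\frac{\mu_\infty^2}2+o_P(1),\qquad \mathbb E_QL_x^2\le e^{q^2T(e^a-1)}.\tag{2.2}
$$

## 3 Difficulties in Bounding the Privacy Loss of a Short Release

A size limit alone gives no protection. If the release may depend on $x$, the single bit $\mathbf 1\{L_x>e^\varepsilon\}$ has the same divergence $H_{e^\varepsilon}$ as the whole transcript.

Making the canary random and isotropic does not determine the answer either. Suppose $x$ is a uniformly chosen signed coordinate vector. There are only $2d$ values $\log L_x$, and each is bounded in probability. Rounding all of them recovers (1.1) whenever $b/d\to\infty$. A canary drawn uniformly from the sphere has the same mean and covariance, but we will see that it needs far more bits.

Finally, a bound on a single divergence, such as relative entropy, does not identify a profile. To find the exact profile we must rule out every nonlinear encoding of $Y$, including those under which the privacy loss is not Gaussian.

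## 4 The Privacy Profile of a $b$-Bit Release

### 4.1 Problem Formulation

**Definition 1.** A *$b$-bit release* is a random variable $W$ with at most $2^b$ values, generated from $Y$ and a public seed by a Markov kernel that does not depend on the canary. The seed is independent of the canary and of $(B_t,Z_t)_{t\le T}$. Write $P_x^W$ and $Q^W$ for the laws of the pair (seed, $W$). For $x$ uniform on $\mathbb S^{d-1}$, put
$$
\delta_W(\varepsilon)=\mathbb E_x\,H_{e^\varepsilon}(P_x^W\|Q^W),\qquad \delta_b^*(\varepsilon)=\sup_W\delta_W(\varepsilon).
$$

The attacker knows $x$, $D$ and the kernel, and has unlimited computation. The definition covers all losses, optimizers and finite-precision checkpoints that are chosen independently of $x$.

The average over $x$ hides little. For a given release and $\varepsilon$, the divergence for an individual $x$ is within $\eta$ of $\delta_W(\varepsilon)$, except on a fraction $2e^{-c\eta^2d}$ of the sphere. Here $c>0$ depends only on $\sigma$ and $\nu$ (Appendix A).

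### 4.2 Convergence Result for the Largest Privacy Profile

Define
$$
\psi(r)=e^{ar}-1-ar,\qquad \Psi(\tau)=\max_{0<p\le1}\,p\,\psi\big(1-4^{-\tau/p}\big).
$$

**Theorem 2.** Assume (2.1). In each of the following cases, $\delta_b^*(\varepsilon)\to\delta_\mu(\varepsilon)$ for every $\varepsilon\in\mathbb R$.

**(a)** If $b=o(dT)$ and $b/N_i\to\kappa_i\in[0,\infty]$ for every $i\ge1$, then
$$
\mu^2=\nu^2\sum_{i\ge1}\big(1-4^{-\kappa_i}\big)\frac{a^i}{i!}.
$$

**(b)** If $T=o(d)$ and $b/(dT)\to\tau\in(0,\infty)$, then
$$
\mu^2=\nu^2\big(a+\Psi(\tau)\big).
$$

**(c)** If $b/(dT)\to\infty$, then $\mu=\mu_\infty$.

At most one $\kappa_i$ is positive and finite. In particular, part (a) gives $\mu=\mu_j$ whenever $d^j\ll b\ll\min\{d^{j+1},dT\}$. When $T=o(d)$, every sequence of sizes $b$ has a subsequence covered by one of the three cases.

The first plateau, $\mu_1=\nu/\sigma$, is the limit of the linear-loss heuristic under (2.1). By the theorem, exceeding it requires order $d\min\{d,T\}$ bits, which is the size of order $\min\{d,T\}$ checkpoints at fixed precision. Below that size, the largest limiting profile depends on $q$ and $\sigma$ only through $q/\sigma$. No choice of score, bins or number of repeated runs can validly certify a larger profile for such a release.

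The white-box experiment of Koskela and Mohammadi draws a new canary direction at every step. For that protocol there is no plateau.

**Proposition 3.** Assume (2.1), $T=o(d)$ and $b/(dT)\to\tau\in[0,\infty)$. Suppose the canary uses independent uniform directions $x_1,\dots,x_T$, all known to the attacker. Then $\delta_b^*(\varepsilon)\to\delta_\mu(\varepsilon)$ for every $\varepsilon$, where
$$
\mu^2=\nu^2\max_{0<p\le1}\,p\,\big(e^{a(1-4^{-\tau/p})}-1\big).
$$

### 4.3 Upper Bounds Using Replicas

Consider a release without a seed. Draw $W$ under $Q$, and then draw $Y^1,Y^2,\dots$ independently from the conditional law of $Y$ given $W$. We call these *replicas*. Each has law $Q$. Their overlap in degree $i$ is
$$
R_i=\frac{\langle S_i(Y^1),S_i(Y^2)\rangle}{N_i}.
$$
The first lemma shows that the overlaps of two replicas control the entire profile.

**Lemma 4.** Assume (2.1). Then $|S_i|^2/N_i\to1$ in probability for each $i\ge1$. If a sequence of releases without seeds satisfies
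$$
\sum_{i=1}^Jc_i^2R_i\le\mu^2+o_P(1)\quad\text{for every fixed }J,
$$
then $\limsup\delta_W(\varepsilon)\le\delta_\mu(\varepsilon)$ for every $\varepsilon$.

The second lemma bounds the overlap that $b$ bits can create between Gaussian matrices.

**Lemma 5.** Let $G$ be a $k\times n$ standard Gaussian matrix, with $n\to\infty$ and $1\le k=o(n)$. Let $W$ be jointly distributed with $G$ and take at most $2^b$ values, where $b/(kn)\to\tau<\infty$. Let $G^1,G^2$ be replicas of $G$ given $W$, and let $s_1,\dots,s_k$ be the singular values of $G^1(G^2)^\top/n$.

Suppose that $\chi$ is a polynomial with nonnegative coefficients and $\chi(0)=0$. Suppose that $\Theta$ is continuous, concave and nondecreasing on $[0,\infty)$, with $\chi(1-4^{-t})\le\Theta(t)$ for all $t\ge0$. Then
$$
\frac1k\sum_{l=1}^k\chi(s_l)\le\Theta(\tau)+o_P(1).
$$

The tensor $S_i$ need not be close to Gaussian, since it may have many more coordinates than $Y$ has entries. The third lemma shows that a typical set of $o(dT)$ of its coordinates is close to Gaussian, per coordinate, in the quadratic Wasserstein distance $\mathcal W_2$.

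**Lemma 6.** Let $S_{i,I}$ be the restriction of $S_i$ to a set $I$ of $n\le N_i$ coordinates. If $I$ is chosen uniformly, then
$$
\mathbb E_I\,\frac1n\,\mathcal W_2^2\big(S_{i,I},\mathcal N(0,I_n)\big)\le C_i\Big(\frac n{dT}+\frac1T\Big),
$$
where $C_i$ depends only on $i$.

### 4.4 Pseudocode for an Asymptotically Optimal Release

The tensors $S_i/\sqrt T$ are the coefficients of the Hermite series estimate of the density of the $Y_t$, relative to $\mathcal N(0,I_d)$. Algorithm 1 compresses this estimate. It approaches the limit in Theorem 2(a) as $r_i\uparrow1-4^{-\kappa_i}$ and $J\to\infty$.

> **Algorithm 1: Auditing from a compressed density estimate**
>
> **Input:** transcript $Y$, degree $J$, fidelities $r_1,\dots,r_J\in[0,1)$.
>
> 1. The server computes $S_i$ for each $i\le J$ with $r_i>0$.
> 2. It conveys $V_i=\sqrt{r_i}\,S_i+\sqrt{1-r_i}\,G_i$, with independent standard Gaussian $G_i$, by rejection sampling from a public list. This takes about $\sum_i\frac{N_i}2\log_2\frac1{1-r_i}$ bits.
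> 3. The auditor thresholds the score $\sum_i\sqrt{r_i}\,c_i\langle V_i,x^{\otimes i}\rangle$.

In part (b), an asymptotically optimal server conveys $S_1$ accurately. It also conveys a fraction $p$ of the individual steps, at $\tau/p$ bits per coordinate, and discards the others.

## 5 Numerical Examples

We evaluate Theorem 2 for $\sigma=1/2$. When $T=o(d)$, the limits are as follows.

| $b$ | $o(d)$ | $d$ | $2d$ | $d\ll b\ll dT$ | $0.1\,dT$ | $dT$ | $2dT$ | $\gg dT$ |
|---|---|---|---|---|---|---|---|---|
| $\mu/\nu$ | 0 | 1.73 | 1.94 | 2.00 | 2.43 | 4.82 | 6.46 | 7.32 |

Two bits per parameter can already reveal almost as much as any $o(T)$ checkpoints. For $\tau$ below about $1.7$, the best log keeps only some of the steps, at about $1.7$ bits per coordinate, and $\mu^2\approx\nu^2(4+19.3\,\tau)$.

Longer runs have more plateaus. If $T\gg d^3$, the first four are $\mu/\nu=2.00,\ 3.46,\ 4.76$ and $5.77$.

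## 6 Relation to Existing Work on Information-Constrained Inference

The factor $1-4^{-\kappa}$ is the classical Gaussian rate–distortion law (Cover and Thomas, 2006). Bounds on the $\chi^2$-divergence or Fisher information that survives compression appear in Acharya et al. (2020) and Barnes et al. (2020).

The closest problem we know is finding a hidden non-Gaussian direction. Hermite degrees govern its statistical-query lower bounds (Diakonikolas et al., 2017) and its memory lower bounds (Dudeja and Hsu, 2024). There the direction is never disclosed, and the results give orders of magnitude for the resources needed. Here it is disclosed after compression, and we find the limiting profile exactly. A similar polynomial staircase occurs in kernel and random-feature regression (Ghorbani et al., 2021), whereas Theorem 2 ranges over all encoders.

Several steps of our proofs use known ideas.

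- Lemma 4 combines the two-projection argument of Diaconis and Freedman (1984) with theorems of Peccati and Tudor (2005) and Kahane (1985).
- Removing the leading eigenvectors in Lemma 5 is in the spirit of low-entropy decompositions of measures (Eldan, 2020).
- Lemma 6 adapts the Stein kernel approach to moment tensors of Mikulincer (2022).
- The rejection sampler follows Harsha et al. (2010).
- The use of pairwise inner products in Section 7 resembles the statistical dimension of Feldman et al. (2017).

## 7 Records with Model-Dependent Gradients

The gradient of a real record changes during training. Let the added record $z$ be drawn from any distribution $\pi$. Let its clipped gradient $g_t(z)$ be any measurable function of $z$, the seed and $Y_1,\dots,Y_{t-1}$, with $|g_t(z)|\le1$. Under $P_z$ the transcript satisfies $Y_t=Z_t+B_tg_t(z)/\sigma$. Releases are as in Definition 1, with $z$ in place of $x$. For independent $z,z'\sim\pi$, define
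$$
\rho_k=\frac1T\sum_{t=1}^T\mathbb E_Q\,\mathbb E_{z,z'}\langle g_t(z),g_t(z')\rangle^{2k}.
$$

**Theorem 7.** Let $q\le1/2$ and $j\ge0$, and define $\mu_j$ using $\nu=q\sqrt T\le\nu_0$. Every $b$-bit release satisfies
$$
\mathbb E_z\sup_{\varepsilon\in\mathbb R}\Big[H_{e^\varepsilon}(P_z^W\|Q^W)-\delta_{\mu_j}(\varepsilon)\Big]_+
\le C\Big[(b\rho_{j+1})^{1/4}+\Big(\frac{b\rho_1}T\Big)^{1/4}+\sqrt q\Big],
$$
where $C$ depends only on $\sigma$ and $\nu_0$.

The theorem needs no convexity or smoothness. Each $\rho_k$ is the expectation of a statistic that a trainer can compute on held-out records.

For uniform canaries, $\rho_k\le(2k-1)!!\,d^{-k}$. Under (2.1) the error then vanishes when $b\ll\min\{d^{j+1},dT\}$, which agrees with the plateaus of Theorem 2. For the coordinate canaries of Section 3, $\rho_k=1/d$ for all $k$. So the condition $b\rho_{j+1}\to0$ also has the right order in that example.

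## 8 Conclusions

In the central limit regime (2.1), we have determined how much a $b$-bit release of DP-SGD can reveal about a uniformly random canary. The answer covers all $b=o(dT)$, and all $b$ when $T=o(d)$. We have not determined the limit when $b$ is of order $dT$ and $T$ is at least of order $d$.

Our errors are additive in $\delta$, and the constant in Theorem 7 is too large for it to replace an accountant at practical values of $\delta$. That theorem is also uninformative when many records share a dominant gradient direction. The optimal releases are purpose-built logs, and ordinary checkpoints may reveal less. Bounds with small relative error for finite runs are a natural next step.

## A Auxiliary Results

We use four published results.

**(F1)** (Peccati and Tudor, 2005; Nourdin and Peccati, 2012, Thm. 6.2.3.) Consider a sequence of random vectors of fixed length whose components lie in Wiener chaoses of fixed orders. Suppose the covariance matrices converge to $\Sigma$ and the $k$th component converges in law to $\mathcal N(0,\Sigma_{kk})$ for each $k$. Then the vectors converge in law to $\mathcal N(0,\Sigma)$.

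**(F2)** (Kahane, 1985.) Let $X,X'$ be centered Gaussian vectors in $\mathbb R^m$ with $\mathbb EX_kX_l\le\mathbb EX'_kX'_l$ for all $k,l$. For bounded concave $\varphi:[0,\infty)\to\mathbb R$,
$$
\mathbb E\,\varphi\Big(\frac1m\sum_ke^{X_k-\mathbb EX_k^2/2}\Big)\ge\mathbb E\,\varphi\Big(\frac1m\sum_ke^{X'_k-\mathbb E(X'_k)^2/2}\Big).
$$

**(F3)** (Ledoux et al., 2015, Prop. 3.1.) Let $S\in\mathbb R^n$ be centered. Suppose a random matrix $\Gamma$ satisfies $\mathbb E[Sf(S)]=\mathbb E[\Gamma\nabla f(S)]$ for all smooth test functions $f$, so that $\mathbb E[\Gamma\mid S]$ is a Stein kernel. Then $\mathcal W_2^2(S,\mathcal N(0,I_n))\le\mathbb E\|\Gamma-I_n\|_F^2$.

**(F4)** (Föllmer's drift; see Lehec, 2013, Thm. 2.) Suppose the law of a path $X$ has finite relative entropy $\mathcal H$ with respect to Wiener measure. Then there is an adapted process $u$ such that $X-\int_0^\cdot u$ is a Brownian motion in the filtration of $X$, and $\mathbb E\int|u|^2=2\mathcal H$.

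We also need three elementary facts.

**A tensor estimate.** Let $G\sim\mathcal N(0,I_d)$. The polynomial $h_i(u)$ has leading term $u^i/\sqrt{i!}$ and no term of degree $i-1$. Also $\mathbb E|G|^k=d^{k/2}(1+O(1/d))$ for fixed $k$. Hence, for fixed $i$,
$$
\mathbb E\Big|\Big(\frac G{|G|}\Big)^{\otimes i}-\frac{\mathbf h_i(G)}{\sqrt{N_i}}\Big|^2=2-\frac{2\,\mathbb Eh_i(|G|)}{\sqrt{N_i}}=O(1/d).\tag{A.1}
$$

**Concavity of $\Psi$.** Put $\phi(t)=\psi(1-4^{-t})$. As a function of $r=1-4^{-t}$, the derivative $\phi'(t)$ is a positive multiple of $(1-r)\psi'(r)$. This is log-concave, hence unimodal. So $\phi$ is convex up to some point and concave afterwards. It is also bounded and increasing, with $\phi(0)=0$.

Therefore $\Psi(\tau)=\tau\max_{t\ge\tau}\phi(t)/t$ follows the tangent to $\phi$ through the origin until the point of contact, and equals $\phi$ afterwards. It is a continuous, concave, nondecreasing majorant of $\phi$. The same argument applies with $e^{ar}-1$ in place of $\psi(r)$.

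**Concentration in $x$.** Apply Pinsker's inequality, and bound the relative entropy of each step by its $\chi^2$-divergence. Since $1+u_t\ge1-q$,
$$
2\,\mathrm{TV}(P_x,P_{x'})^2\le\frac{2Tq^2}{1-q}\big(e^a-e^{a\langle x,x'\rangle}\big)\le\frac{Tq^2ae^a}{1-q}\,|x-x'|^2 .
$$
Thus $x\mapsto H_{e^\varepsilon}(P_x^W\|Q^W)$ has a bounded Lipschitz constant. Lévy's concentration inequality on the sphere gives the claim in Section 4.1.

## B Proof of Lemma 4

**Step 1: one transcript.** Write $x=G/|G|$ with $G\sim\mathcal N(0,I_d)$, and put
$$
F_i(Y)=\langle S_i,\mathbf h_i(G)\rangle/\sqrt{N_i}.
$$
The vector $S_i$ is isotropic and independent of $G$. So (A.1) gives $\mathbb E(\xi_i(x)-F_i)^2\to0$. Given $Y$, the variable $F_i$ lies in the $i$th Wiener chaos of $G$ and has variance $|S_i|^2/N_i$.

Let $x'$ be an independent copy of $x$. Given $x,x'$, the pair $(\xi_i(x),\xi_i(x'))$ is a normalized sum of $T$ independent centered vectors with bounded fourth moments. Its correlation $\langle x,x'\rangle^i$ tends to zero in probability. So the pair converges in law to $\mathcal N(0,I_2)$, and so does the corresponding pair $(F_i,F_i')$.

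For bounded continuous $f$, we have $\mathbb E\big(\mathbb E[f(F_i)\mid Y]^2\big)=\mathbb Ef(F_i)f(F_i')$. It follows that $\mathbb E[f(F_i)\mid Y]$ converges in $L^2$ to the standard Gaussian mean of $f$. Hence the conditional law of $F_i$ converges weakly to $\mathcal N(0,1)$, in probability.

Fix $J$. Choose sets $\mathcal Y$ of transcripts, with $Q(\mathcal Y)\to1$, on which this convergence is uniform for all $i\le J$. By hypercontractivity and the Paley–Zygmund inequality, a tight sequence in a fixed chaos has bounded fourth moments. So the conditional variances converge too, and $|S_i|^2/N_i\to1$ uniformly on $\mathcal Y$. This proves the first assertion.

**Step 2: several transcripts.** Fix $m$, and take replicas $Y^1,\dots,Y^m$ independent of $G$. Put $X_k=\sum_{i\le J}c_iF_i(Y^k)$. Given the replicas, $X$ has covariance
$$
O_{kl}=\sum_{i\le J}c_i^2\,\langle S_i(Y^k),S_i(Y^l)\rangle/N_i .
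$$
Each replica has law $Q$. So all of them lie in $\mathcal Y$ with probability tending to one, whatever their dependence.

Take any deterministic sequence of $m$-tuples from $\mathcal Y$. Every subsequence has a further subsequence along which the covariances of the variables $F_i(Y^k)$ converge. Along it, (F1) makes these variables jointly Gaussian in the limit. Thus, uniformly on $\mathcal Y^m$, the bounded Lipschitz distance between the conditional law of $X$ and $\mathcal N(0,O)$ tends to zero.

**Step 3: comparison.** Let $\alpha=e^\varepsilon$ and
$$
f(v_1,\dots,v_m)=\min\Big\{\alpha,\frac1m\sum_ke^{v_k}\Big\}.
$$
This function is bounded and is $\alpha$-Lipschitz in the maximum norm. The likelihood ratio of the release is $\mathbb E[\frac1m\sum_kL_x(Y^k)\mid W,x]$. Jensen's inequality therefore gives
$$
1-\delta_W(\varepsilon)\ge\mathbb Ef\big(\log L_x(Y^1),\dots,\log L_x(Y^m)\big).
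$$
Put $\theta_J^2=\sum_{i>J}c_i^2$. By (2.2) and Step 1, replacing each $\log L_x(Y^k)$ by $X_k-O_{kk}/2$ changes the right side by at most $\alpha m(\theta_J+\theta_J^2/2)+o(1)$. By Step 2, we may then take $X$ to be conditionally $\mathcal N(0,O)$, at a further cost $o(1)$.

Fix $\bar\mu>\mu$. With probability tending to one, $O_{kl}\le\bar\mu^2+\mu_\infty^2\mathbf 1_{k=l}$ for all $k,l$. This uses the hypothesis off the diagonal and Step 1 on it. The bound is the covariance of $(\bar\mu\zeta_0+\mu_\infty\zeta_k)_{k\le m}$, for independent standard normal $\zeta_0,\dots,\zeta_m$. By (F2),
$$
\liminf\,\big(1-\delta_W(\varepsilon)\big)\ge\mathbb E\min\Big\{\alpha,\ e^{\bar\mu\zeta_0-\bar\mu^2/2}\cdot\frac1m\sum_{k=1}^me^{\mu_\infty\zeta_k-\mu_\infty^2/2}\Big\}-\alpha m\Big(\theta_J+\frac{\theta_J^2}2\Big).
$$
Let $J\to\infty$ and then $m\to\infty$. By the law of large numbers, the right side tends to $1-\delta_{\bar\mu}(\varepsilon)$. Finally let $\bar\mu\downarrow\mu$. ∎

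## C Proof of Lemma 5

The matrix $U=(GG^\top)^{-1/2}G$ has orthonormal rows. Since $k=o(n)$, we have $\|U-G/\sqrt n\|_{\rm op}\to0$ in probability. It therefore suffices to treat the singular values of $U^1(U^2)^\top$, which lie in $[0,1]$.

**Step 1: projection.** Fix an even integer $K$, and put $m=Kk=o(n)$. The matrix $C_w=\mathbb E[U^\top U\mid W=w]$ has trace $k$. Let $\Pi_w$ project onto its $m$ leading eigenvectors. The remaining eigenvalues are at most $1/K$. By conditional independence,
$$
\mathbb E\big[\|U^1(I-\Pi_W)(U^2)^\top\|_F^2\bigm|W\big]=\operatorname{tr}\big[((I-\Pi_W)C_W)^2\big]\le k/K .
$$
The vector of ordered singular values is 1-Lipschitz for the Frobenius norm. So replacing $U^1(U^2)^\top$ by $U^1\Pi_W(U^2)^\top$ changes $\frac1k\sum_l\chi(s_l)$ by at most $\chi'(1)/\sqrt K$ in $L^1$.

Put $A_1=U^1\Pi_W(U^1)^\top$ and $A_2=U^2\Pi_W(U^2)^\top$. For $i\ge1$, Hölder's inequality for Schatten norms gives
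$$
\|U^1\Pi_W(U^2)^\top\|_i^i\le\|U^1\Pi_W\|_{2i}^i\,\|U^2\Pi_W\|_{2i}^i\le\tfrac12\big(\operatorname{tr}A_1^i+\operatorname{tr}A_2^i\big).
$$
Both $A_1$ and $A_2$ have the law of $U\Pi_WU^\top$. Let $r_1,\dots,r_k$ be the eigenvalues of this matrix. Since $K$ is arbitrary, it remains to prove, for each fixed $K$, that
$$
\frac1k\sum_l\chi(r_l)\le\Theta(\tau)+o_P(1).\tag{C.1}
$$

**Step 2: counting.** For each fixed $w$, under the unconditional law of $G$,
$$
\Delta_w=\det(I-U\Pi_wU^\top)=\frac{\det\big(G(I-\Pi_w)G^\top\big)}{\det(GG^\top)}
$$
has Wilks' distribution. That is, it is distributed as a product of independent $\mathrm{Beta}(\beta_l,m/2)$ variables, where $\beta_l=(n-m-l+1)/2$ and $1\le l\le k$ (Anderson, 2003, Sec. 8.4).

Fix $\eta\in(0,1)$ and let $s=(1-\eta)n/2$. For large $n$ we have $\beta_l\le n/2$ and $\beta_l-s\ge\eta n/4$. Hence
$$
\mathbb E\Delta_w^{-s}=\prod_{l=1}^k\prod_{v=0}^{m/2-1}\frac{\beta_l+v}{\beta_l-s+v}\le(2/\eta)^{km/2}=2^{o(kn)}.
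$$
Summing over $w$ gives $\mathbb E\Delta_W^{-s}\le2^{b+o(kn)}$.

Put $t_l=-\frac12\log_2(1-r_l)$, so that $\log_2\Delta_W^{-s}=(1-\eta)n\sum_lt_l$. Markov's inequality gives $\frac1k\sum_lt_l\le\tau/(1-\eta)+o_P(1)$ for every $\eta$. By the assumptions on $\Theta$,
$$
\frac1k\sum_l\chi(r_l)\le\frac1k\sum_l\Theta(t_l)\le\Theta\Big(\frac1k\sum_lt_l\Big)\le\Theta(\tau)+o_P(1).
$$
This is (C.1). ∎

## D Proof of Lemma 6

The constant $C_i$ may change from line to line. Let $\mathcal J(y)$ be the $N_i\times d$ Jacobian of $\mathbf h_i$, and set
$$
\Gamma=\frac1{iT}\sum_t\mathcal J(Y_t)\mathcal J(Y_t)^\top .
$$
Each coordinate of $S_i$ is an eigenfunction of the Ornstein–Uhlenbeck generator on $\mathbb R^{Td}$, with eigenvalue $-i$. Gaussian integration by parts gives $\mathbb E[S_if(S_i)]=\mathbb E[\Gamma\nabla f(S_i)]$. In particular, $\mathbb E\Gamma$ is the identity. The principal submatrix $\Gamma_{I,I}$ satisfies the hypothesis of (F3) for $S_{i,I}$.

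Since $h_i'=\sqrt i\,h_{i-1}$, the tensor $\mathcal J(y)v$ is the symmetrization of $\sqrt i\,v\otimes\mathbf h_{i-1}(y)$. Thus $\|\mathcal J(y)\|_{\rm op}\le\sqrt i\,|\mathbf h_{i-1}(y)|$.

Up to relabeling of the variables, the coordinates of $\mathbf h_i$ and $\mathbf h_{i-1}$ come from a finite list of polynomials that depends only on $i$. Hence $\mathbb E|\mathbf h_{i-1}(Y_1)|^4\le C_iN_{i-1}^2$, and every diagonal entry of $\Gamma$ has variance at most $C_i/T$.

The steps are independent, $\mathcal J$ has rank at most $d$, and $N_{i-1}\le iN_i/d$. Therefore
$$
\mathbb E\|\Gamma-\mathbb E\Gamma\|_F^2\le\frac{d\,\mathbb E\|\mathcal J(Y_1)\|_{\rm op}^4}{i^2T}\le\frac{C_iN_i^2}{dT}.
$$
A given off-diagonal entry belongs to $\Gamma_{I,I}$ with probability at most $(n/N_i)^2$, and there are $n$ diagonal entries. So
$$
\mathbb E_I\,\mathbb E\|\Gamma_{I,I}-I_n\|_F^2\le C_i\Big(\frac{n^2}{dT}+\frac nT\Big).
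$$
Now apply (F3). ∎

## E Proofs of Theorem 2 and Proposition 3

### E.1 Upper Bounds

Fix $\varepsilon$. The quantity $\delta_W(\varepsilon)$ is an average over the seed, so some fixed seed does at least as well. It therefore suffices to verify the hypothesis of Lemma 4 for an arbitrary sequence of releases without seeds.

The first assertion of Lemma 4 and Cauchy–Schwarz always give $R_i\le1+o_P(1)$. This proves the upper bound in (c).

**Case (a).** We show that $R_i\le1-4^{-\kappa_i}+o_P(1)$ for each $i$. Only $\kappa_i<\infty$ needs proof. If $\kappa_i>0$, take $n=N_i$. If $\kappa_i=0$, take
$$
n=\Big\lceil\sqrt{(b+1)\min\{N_i,dT\}}\,\Big\rceil .
$$
In both cases, $n\to\infty$, $n=o(dT)$, $b/n\to\kappa_i$, and eventually $n\le N_i$.

For each set $I$ of $n$ coordinates, couple $S_{i,I}$ optimally with a standard Gaussian vector $G$. Draw $G$ from its conditional law given $S_{i,I}$, independently of everything else, and replicate $(Y,G)$ given $W$. Cauchy–Schwarz gives
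$$
\mathbb E\big|\langle S_{i,I}^1,S_{i,I}^2\rangle-\langle G^1,G^2\rangle\big|\le2\sqrt n\;\mathcal W_2\big(S_{i,I},\mathcal N(0,I_n)\big).
$$

Apply Lemma 5 with $k=1$, $\chi(r)=r$ and $\Theta(t)=1-4^{-t}$. As $\langle G^1,G^2\rangle/n$ is bounded in $L^2$, we obtain
$$
\mathbb E\big(\langle G^1,G^2\rangle/n-\Theta(\kappa_i)\big)_+\to0 .
$$
This holds for every sequence of sets $I$, and hence uniformly in $I$.

Finally, $R_i=\mathbb E_I\langle S^1_{i,I},S^2_{i,I}\rangle/n$. Average the last two estimates over $I$, and use convexity of the positive part together with Lemma 6. This gives $\mathbb E(R_i-\Theta(\kappa_i))_+\to0$.

**Case (b).** By (A.1) and the triangle inequality,
$$
\Big\|\frac{S_i}{\sqrt{N_i}}-\frac1{\sqrt T}\sum_t\Big(\frac{Y_t}{|Y_t|}\Big)^{\otimes i}\Big\|_{L^2}=O\big(\sqrt{T/d}\big)=o(1).
$$
Regard the replicas as $T\times d$ matrices. Let $M=Y^1(Y^2)^\top/d$ have singular values $s_1,\dots,s_T$. Since $T=o(d)$, all row norms of the replicas equal $\sqrt d\,(1+o_P(1))$ uniformly, and $\|M\|_{\rm op}\le1+o_P(1)$.

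For $i\ge2$,
$$
\sum_{t,t'}|M_{tt'}|^i\le\sum_t\big((MM^\top)_{tt}\big)^{i/2}\le\operatorname{tr}\big[(MM^\top)^{i/2}\big]=\sum_ls_l^i .
$$
Taking inner products in the tensor approximation therefore gives
$$
R_i\le\frac1T\sum_ls_l^i+o_P(1),\qquad i\ge2 .
$$
Apply Lemma 5 with $k=T$, $n=d$, $\chi(r)=\sum_{i=2}^Jc_i^2r^i$ and $\Theta=\nu^2\Psi$. This choice is allowed by Appendix A, because $\chi\le\nu^2\psi$ on $[0,1]$. Together with $R_1\le1+o_P(1)$, it yields
$$
\sum_{i\le J}c_i^2R_i\le\nu^2\big(a+\Psi(\tau)\big)+o_P(1).
$$

### E.2 Lower Bounds

**Simulating a Gaussian channel.** Let $S=S(Y)\in\mathbb R^n$ satisfy $|S|^2/n\to1$ in probability, with $n\to\infty$. For fixed $r\in(0,1)$, let $V=\sqrt r\,S+\sqrt{1-r}\,G$ with independent standard Gaussian $G$. Let $\varrho(Y,\cdot)$ be the conditional density of $V$ relative to $\mathcal N(0,I_n)$. Then
$$
\log_2\varrho(Y,V)=\frac n2\log_2\frac1{1-r}+\frac{|V|^2-|G|^2}{2\ln2}=\frac n2\log_2\frac1{1-r}+o_P(n).
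$$
Call the leading term the cost of the channel. For a fixed number of such channels with independent noises, the densities multiply and the costs add. Write $V$ and $\varrho$ for the combined channel.

Suppose the total cost is at most $(1-2\eta)b$ for a fixed $\eta>0$. Put $A=2^{(1-\eta)b}$, so that $\varrho(Y,V)\le A$ with probability tending to one.

Let the seed list $m=\lfloor2^b\rfloor$ independent standard Gaussian candidates for $V$. The server accepts each candidate with probability $\min\{1,\varrho/A\}$. It releases the first accepted index, or the last index if none is accepted.

Let $\beta(Y)$ be the Gaussian integral of $\min\{\varrho(Y,\cdot),A\}$. Then $\beta\le1$, and $\beta\to1$ in probability. Given $Y$, the selected candidate has density at least $(1-e^{-m\beta/A})\min\{\varrho,A\}$. Its total variation distance from the conditional law of $V$ is thus at most
$$
1-\beta\big(1-e^{-m\beta/A}\big).
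$$
This tends to zero in $L^2(Q)$. By the second bound in (2.2), it also tends to zero in $L^1(P_x)$, uniformly in $x$. We may therefore proceed as if the attacker observed $V$.

**Case (a).** If all $\kappa_i$ vanish, the lower bound is trivial. Otherwise fix $J$, and choose $0<r_i<1-4^{-\kappa_i}$ for each $i\le J$ with $\kappa_i>0$. Use the channels of Algorithm 1, for which Lemma 4 gives $|S_i|^2/N_i\to1$. Degrees with $\kappa_i=\infty$ cost $o(b)$. At most one other degree is used, and its cost divided by $b$ tends to a number below one. So the simulation applies.

Put $\zeta_i=\langle V_i,x^{\otimes i}\rangle$. The joint law of these scores and $\log L_x$ does not depend on $x$. By (2.2) and the central limit theorem, it has a Gaussian limit under $Q$. In that limit the scores are independent standard normal variables, and the covariance of $\zeta_i$ with $\log L_x$ is $m_i=\sqrt{r_i}\,c_i$.

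By Le Cam's third lemma, under $P_x$ the scores converge to independent $\mathcal N(m_i,1)$ variables. Thresholding $\sum_im_i\zeta_i$ gives
$$
\liminf\delta_b^*(\varepsilon)\ge\delta_{\bar\mu}(\varepsilon),\qquad\bar\mu^2=\sum_im_i^2 .
$$
Now let $r_i\uparrow1-4^{-\kappa_i}$ and $J\to\infty$.

**Cases (b) and (c).** Fix $p\in(0,1]$, $0<r<1-4^{-\tau/p}$ and $r_1\in(0,1)$, with $\tau=\infty$ in case (c). Convey $V_1$ as above, at cost $O(d)=o(b)$. Also convey
$$
\widetilde Y_t=\sqrt r\,Y_t+\sqrt{1-r}\,G_t,\qquad t\le pT .
$$
The total cost is again at most $(1-2\eta)b$ for some $\eta>0$. Use the scores
$$
\zeta_1=\langle V_1,x\rangle,\qquad\zeta_i=\frac1{\sqrt{pT}}\sum_{t\le pT}h_i(\langle x,\widetilde Y_t\rangle),\quad2\le i\le J .
$$
Under $Q$ they lie in different chaoses, so they are uncorrelated. The preceding argument applies with $m_1=\sqrt{r_1}\,c_1$ and $m_i=\sqrt p\,r^{i/2}c_i$.

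Let $r_1\uparrow1$, $r\uparrow1-4^{-\tau/p}$ and $J\to\infty$. Then
$$
\sum_im_i^2\to\nu^2\big(a+p\,\psi(1-4^{-\tau/p})\big).
$$
Maximizing over $p$ completes the proof of Theorem 2. ∎

### E.3 Proof of Proposition 3

Write $x_t=G_t/|G_t|$ with independent Gaussian vectors $G_t$. Expansion (2.2) holds with $\xi_i=T^{-1/2}\sum_th_i(\langle x_t,Y_t\rangle)$. In Appendix B, use
$$
F_i=\frac1{\sqrt{TN_i}}\sum_t\langle\mathbf h_i(Y_t),\mathbf h_i(G_t)\rangle .
$$
Given $Y$, this lies in the $i$th chaos of $(G_1,\dots,G_T)$. By (A.1), $\mathbb E(\xi_i-F_i)^2\to0$. The correlation in Step 1 becomes $T^{-1}\sum_t\langle x_t,x_t'\rangle^i$, which again tends to zero. The rest of that proof is unchanged, with the overlap now equal to
$$
R_i=\frac1{TN_i}\sum_t\langle\mathbf h_i(Y^1_t),\mathbf h_i(Y^2_t)\rangle .
$$

Let $M$ and $s_l$ be as in E.1. Taking the diagonal of a matrix does not increase any Schatten norm. With (A.1), this gives for every $i\ge1$
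$$
R_i\le\frac1T\sum_t|M_{tt}|^i+o_P(1)\le\frac1T\sum_ls_l^i+o_P(1).
$$
Lemma 5 gives the upper bound, using $\chi(r)=\sum_{i=1}^Jc_i^2r^i$ and $\nu^2$ times the majorant from Appendix A for $e^{ar}-1$.

The lower bound is trivial for $\tau=0$. For $\tau>0$, convey only the $\widetilde Y_t$ of E.2. Use the scores $(pT)^{-1/2}\sum_{t\le pT}h_i(\langle x_t,\widetilde Y_t\rangle)$ for $1\le i\le J$. Their shifts are $m_i=\sqrt p\,r^{i/2}c_i$, and $\sum_{i\ge1}m_i^2=\nu^2p\,(e^{ar}-1)$. Take limits and maximize over $p$ as before. ∎

## F Proof of Theorem 7

We may condition on the seed, because the claimed bound is concave in $(\rho_1,\rho_{j+1})$. Under $Q$, realize $Y_t=X_t-X_{t-1}$ for a Brownian motion $X$ on $[0,T]$. Integrals run over $[0,T]$, and $\|\cdot\|_2$ is the $L^2(Q)$ norm.

Given $W=w$, the law of $X$ has density at most $1/Q(W=w)$ relative to Wiener measure. Apply (F4) for each $w$. We obtain a drift $u$ such that $\widetilde X=X-\int_0^\cdot u$ is a Brownian motion given $W$. The entropy of $W$ is at most $b\ln2$, so
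$$
\mathbb E\int|u|^2\le2b.\tag{F.1}
$$
For any matrix process $\Phi$ adapted to $X$, we have $\int\Phi u=\int\Phi\,dX-\int\Phi\,d\widetilde X$. Two applications of the Itô isometry give
$$
\Big\|\int\Phi u\Big\|_2\le2\Big(\mathbb E\int\|\Phi\|_F^2\Big)^{1/2}.\tag{F.2}
$$

The next lemma says that $u$ cannot be aligned with many nearly orthogonal adapted processes.

**Lemma F.1.** Let $(f_z)$ be a measurable family of $\mathbb R^d$-valued processes adapted to $X$, with $\mathbb E_z\mathbb E(\int|f_z|^2)^2<\infty$. Put $\omega^2=\mathbb E_{z,z'}\mathbb E(\int\langle f_z,f_{z'}\rangle)^2$. Then
$$
\mathbb E_z\,\mathbb E\Big(\int\langle f_z,u\rangle\Big)^2\le4\sqrt b\,\omega .
$$

*Proof.* Draw $z_1,\dots,z_n$ independently from $\pi$, and include them in the expectations. Let $\Phi_s$ be the $n\times d$ matrix with rows $f_{z_k}(s)/\sqrt n$. The quantity to be bounded is $\|\int\Phi u\|_2^2$. For $\lambda>0$, put
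$$
\Gamma_s=\int_0^s\Phi\Phi^\top,\qquad K_s=\lambda(\lambda I+\Gamma_s)^{-1}.
$$
We split $\Phi$ into the adapted processes $K\Phi$ and $(I-K)\Phi$.

Since $\dot K=-\lambda^{-1}K\Phi\Phi^\top K$, we have $\int K\Phi\Phi^\top K=\lambda(I-K_T)\preceq\lambda I$. Cauchy–Schwarz then gives
$$
\Big|\int K\Phi u\Big|^2\le\lambda\int|u|^2 .
$$

For the other part, $(I-K)^2=\Gamma^2(\lambda I+\Gamma)^{-2}\preceq\Gamma/(4\lambda)$. Hence
$$
\int\|(I-K)\Phi\|_F^2\le\frac1{4\lambda}\int\operatorname{tr}(\Gamma\dot\Gamma)=\frac{\operatorname{tr}\Gamma_T^2}{8\lambda}.
$$

By (F.1) and (F.2),
$$
\Big\|\int\Phi u\Big\|_2\le\sqrt{2\lambda b}+\sqrt{\frac{\mathbb E\operatorname{tr}\Gamma_T^2}{2\lambda}} .
$$
As $n\to\infty$, $\mathbb E\operatorname{tr}\Gamma_T^2\to\omega^2$. Taking the infimum over $\lambda$ proves the lemma. ∎

Below, $C$ depends only on $\sigma$ and $\nu_0$.

**Step 1: splitting the drift.** At time $t-1+s$, with $0\le s\le1$, put
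$$
\gamma=g_t(z)/\sigma,\qquad\mathcal E=\exp\big(\langle\gamma,X_{t-1+s}-X_{t-1}\rangle-s|\gamma|^2/2\big)=\sum_{i\ge0}e_i .
$$
Here $e_i$ is the Hermite component of degree $i$ in the current increment. Let $\mathbb E_{t-1}$ denote expectation under $Q$ given the path up to time $t-1$, and let primes refer to $z'$. Then
$$
\mathbb E_{t-1}[e_ie_k']=\mathbf 1_{i=k}\frac{(s\langle\gamma,\gamma'\rangle)^i}{i!},\qquad\mathbb E_{t-1}\Big(\sum_{i\in I}e_i\Big)^4\le\Big(\sum_{i\ge0}\frac{(3a)^i}{i!}\Big)^2=e^{6a}.\tag{F.3}
$$
The second bound holds for every index set $I$, by Gaussian hypercontractivity.

The likelihood ratio $L_z$ is the product over steps of $1-q+q\mathcal E$ at $s=1$. Conditioning step by step gives $\|L_z\|_2\le C$. By Itô's formula, $L_z$ is the stochastic exponential of $\int\langle v,dX\rangle$, where
$$
v=\frac{q\mathcal E\,\gamma}{1-q+q\mathcal E}
$$
is bounded. Under $P_z=L_zQ$, Girsanov's theorem makes $X^z=X-\int_0^\cdot v$ a Brownian motion.

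Write $v=\bar v+f_z+r_z$, with
$$
\bar v=q\gamma\sum_{i<j}e_i,\qquad f_z=q\gamma\sum_{i\ge j}e_i,\qquad r_z=v-q\mathcal E\gamma .
$$

**Step 2: changing the reference measure.** Let $D_z$ be the stochastic exponential of $\int\langle f_z+r_z,d\widetilde X\rangle$. Given $W$, it is the terminal value of a positive local martingale started at 1. Thus $\mathbb E_Q[D_z\mid W]\le1$. Direct substitution gives $\log(L_z/D_z)=\Lambda_z+A_z$, where
$$
\Lambda_z=\int\langle\bar v,dX^z\rangle+\frac12\int|\bar v|^2,\qquad A_z=\int\langle f_z+r_z,u\rangle .
$$
For every event $E$ determined by $W$,
$$
P_z(E)-e^\varepsilon Q(E)\le\mathbb E_Q\big[\mathbf 1_E(L_z-e^\varepsilon D_z)\big]\le\mathbb E_{P_z}\big(1-e^{\varepsilon-\Lambda_z-A_z}\big)_+ .
$$

Let $\Lambda_z^*$ be $\Lambda_z$ stopped when $\int_0^\cdot|\bar v|^2$ reaches $\mu_j^2$. After a time change, $e^{-\Lambda_z^*}$ is, under $P_z$, an exponential Brownian martingale at a stopping time bounded by $\mu_j^2$. The map $y\mapsto(1-e^\varepsilon y)_+$ is convex. So optional sampling gives
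$$
\mathbb E_{P_z}\big(1-e^{\varepsilon-\Lambda_z^*}\big)_+\le\delta_{\mu_j}(\varepsilon).
$$
The map $y\mapsto(1-e^{\varepsilon-y})_+$ is 1-Lipschitz, and $\mathbb E_{P_z}|A_z|\le\|L_z\|_2\|A_z\|_2$. Hence, for every $\varepsilon$,
$$
H_{e^\varepsilon}(P_z^W\|Q^W)\le\delta_{\mu_j}(\varepsilon)+\mathbb E_{P_z}|\Lambda_z-\Lambda_z^*|+C\|A_z\|_2 .\tag{F.4}
$$

**Step 3: the error terms.** By (F.3), the contribution of step $t$ to $\int|\bar v|^2$ has conditional mean
$$
q^2\sum_{i=1}^j\frac{|\gamma|^{2i}}{i!}\le\frac{\mu_j^2}T,
$$
and conditional second moment at most $Cq^4$. Martingale differences are orthogonal, so Cauchy–Schwarz gives
$$
\Delta:=\mathbb E_{P_z}\Big(\int|\bar v|^2-\mu_j^2\Big)_+\le C\|L_z\|_2\,q^2\sqrt T\le Cq .
$$
The Itô isometry now gives $\mathbb E_{P_z}|\Lambda_z-\Lambda_z^*|\le\sqrt\Delta+\Delta/2\le C\sqrt q$.

Since $q\le1/2$, we have $|r_z|\le2q^2\mathcal E|\mathcal E-1|/\sigma$. By (F.2),
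$$
\Big\|\int\langle r_z,u\rangle\Big\|_2\le Cq^2\sqrt T\le Cq .
$$

Finally, let $o_t$ be the contribution of step $t$ to $\int\langle f_z,f_{z'}\rangle$, and put $\theta_t=\langle g_t(z),g_t(z')\rangle$. By (F.3),
$$
|\mathbb E_{t-1}o_t|=q^2\Big|\sum_{i>j}\frac{(a\theta_t)^i}{i!}\Big|\le q^2e^a|\theta_t|^{j+1},\qquad\mathbb E_{t-1}o_t^2\le Cq^4\theta_t^2 .
$$
These bounds also hold for $z'=z$, which gives the integrability required in Lemma F.1. Split $\sum_to_t$ into its conditional means and a martingale. This yields
$$
\omega\le Cq^2T\sqrt{\rho_{j+1}}+Cq^2\sqrt{T\rho_1}\le C\Big(\sqrt{\rho_{j+1}}+\sqrt{\rho_1/T}\Big).
$$
Lemma F.1 therefore gives
$$
\mathbb E_z\|A_z\|_2\le C\Big[(b\rho_{j+1})^{1/4}+(b\rho_1/T)^{1/4}+q\Big].
$$
The error terms in (F.4) do not depend on $\varepsilon$. Taking the supremum over $\varepsilon$ and averaging over $z$ proves the theorem. ∎
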